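# A Local Characterization of the Optimality of Static Solutions in Two-stage Adjustable Robust Convex–Concave Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertsimas, Goyal and Lu showed that static solutions are optimal for all two-stage robust linear packing problems over an uncertainty set exactly when a transformation of that set is convex for every right-hand side. We replace this global condition by a local one and extend the characterization to continuous constraint and cost functions that are convex in the recourse decision and concave in a common parameter from a compact convex set. We assume no sign or product structure. The first stage is linear and certain, and the static problem is either strictly feasible or has bounded recourse regions.

Static solutions are optimal for all first-stage data, right-hand sides and linear objective terms if and only if two conditions hold at almost every recourse decision. Constraints with linearly independent worst-case gradients must share a worst-case scenario with the objective, and constraints whose gradients form a positive circuit must share one with each other.

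For the packing model, we deduce that the condition of Bertsimas, Goyal and Lu is decidable in polynomial time for ellipsoids and is coNP-complete for polytopes given by inequalities. We also obtain a sharp rank bound on the adaptivity gap and an exact multi-stage criterion under stagewise independent uncertainty.

## 1 Introduction

Decisions under uncertainty are often taken in stages. In adjustable robust optimization [3], a first-stage decision is fixed, an adversary picks the parameters from an uncertainty set, and a recourse decision follows. The optimal value is hard to approximate even for linear packing constraints [1]. A static solution uses one recourse decision for all scenarios and comes from a single convex program. It is therefore important to know for which uncertainty sets it loses nothing.

The classical answer is constraint-wise uncertainty, in which each constraint has its own independent parameter. Under compactness assumptions, Ben-Tal et al. [3] proved this sufficient for linear problems, and Marandi and den Hertog [11] for convex–concave problems. Beck and Ben-Tal [2] give a related duality theorem. The condition is not necessary.

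Bertsimas, Goyal and Lu [4] found an exact condition for linear packing constraints. For a full-dimensional, down-monotone, compact convex set $\mathcal U$ of nonnegative matrices, let
$$T(\mathcal U,h)=\{B^T\mu : B\in\mathcal U,\ \mu\ge0,\ h^T\mu=1\}.$$
Their main theorem states that static solutions are optimal for every instance if and only if $T(\mathcal U,h)$ is convex for all $h>0$. They also bound the adaptivity gap by $\rho(\mathcal U)$, the largest factor needed to scale some $T(\mathcal U,h)$ over its convex hull. Their extension to uncertain objectives requires the objective to be independent of the constraints. For uncertain right-hand sides they obtain only sufficiency. Even in the basic model, the condition involves infinitely many bilinear images of $\mathcal U$, and Bertsimas et al. [5] remark that $\rho(\mathcal U)$ is difficult to interpret and need not be tractable.

Several other exact results are related. Jeyakumar and Li [8] and Goberna et al. [6] characterize one-stage robust strong duality by the closedness and convexity of a cone, a global condition similar to that of [4]. For linear problems with fixed recourse, Wei and Zhang [15] characterize the optimality of static solutions for a given instance with polyhedral uncertainty, and Leclère [10] determines when affine rules are exact for every right-hand side. Common worst-case scenarios also underlie the simultaneous solvability property of Grand-Clément, Si and Wang [7] for robust Markov decision processes. Our theorem identifies exactly which sets of constraints must have a common worst case.

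### 1.1 Our models

Let $Y\subseteq\mathbb R^n$ be closed and convex with nonempty interior, and let $\Xi\subseteq\mathbb R^p$ be nonempty, compact and convex. Let $f_0,\dots,f_m:\mathbb R^n\times\Xi\to\mathbb R$ be continuous, convex in $y$ and concave in $\xi$. The function $f_0$ is an uncertain cost, and $f=(f_1,\dots,f_m)$ gives the constraints. Write
$$\sigma_i(y)=\max_{\xi\in\Xi}f_i(y,\xi),\qquad \sigma=(\sigma_1,\dots,\sigma_m).$$
An *instance* consists of $A\in\mathbb R^{m\times n_1}$, $c\in\mathbb R^{n_1}$, $d\in\mathbb R^n$ and $h\in\mathbb R^m$. With $\sup\emptyset=-\infty$, its adjustable and static values are
$$z_{\rm AR}=\sup_{x\ge0}\ \inf_{\xi\in\Xi}\ \sup_{y\in Y}\{c^Tx+d^Ty-f_0(y,\xi) : Ax+f(y,\xi)\le h\},\tag{1.1}$$
$$z_{\rm Rob}=\sup_{x\ge0,\ y\in Y}\{c^Tx+d^Ty-\sigma_0(y) : Ax+\sigma(y)\le h\}.\tag{1.2}$$
Clearly $z_{\rm Rob}\le z_{\rm AR}$. We call an instance *regular* if at least one of the following holds:

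- $Ax+\sigma(y)<h$ for some $x\ge0$ and $y\in Y$;
- the set $\{y\in Y:\sigma(y)\le g\}$ is bounded for every $g\in\mathbb R^m$.

The *packing model* of [4] is the case $Y=\mathbb R^n_+$, $\Xi=\mathcal U\subseteq\mathbb R^{m\times n}_+$, $f(y,B)=By$ and $f_0=0$, with $c,d,h\ge0$. We write $b_i$ for the $i$-th row of $B$ and $e$ for the all-ones vector. We assume that no column vanishes identically on $\mathcal U$, which makes every packing instance regular. We do not need $\mathcal U$ to be full-dimensional or down-monotone.

### 1.2 Our contributions

**Optimality of static solutions.** Theorem 1 gives a necessary and sufficient condition for $z_{\rm AR}=z_{\rm Rob}$ on all regular instances. It covers nonlinear constraints, coefficients of either sign, and coupled uncertainty in the recourse matrix, right-hand side and objective. The condition concerns only the gradients of the $\sigma_i$ at a dense set of points. In the packing model it says that *linearly independent worst-case rows must occur together in one matrix of $\mathcal U$*.

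**Recognizing uncertainty sets.** In the packing model, we classify the smooth convex bodies and the ellipsoids for which static solutions are always optimal. The test for ellipsoids runs in polynomial time. For polytopes given by inequalities, the question is coNP-complete. We know of no earlier algorithm or complexity classification for the condition of [4].

**Approximation bounds.** In the packing model, suppose the worst-case rows have rank at most $r$, and any $k\le r$ or fewer independent ones occur together. Then $z_{\rm AR}\le(r/k)\,z_{\rm Rob}$, and the factor is best possible.

**Multi-stage models.** We give an exact criterion for multi-stage packing problems with independent uncertainty sets across stages.

**Outline.** Section 2 proves the main theorem. Section 3 treats recognition, Section 4 approximation bounds, and Section 5 multi-stage problems.

## 2 Optimality of static solutions

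### 2.1 Worst-case gradients

Call $y\in\operatorname{int}Y$ *generic* if $\sigma_0,\dots,\sigma_m$ are all differentiable at $y$. These functions are finite and convex, so almost every point of $Y$ is generic [12, Theorem 25.5].

**Definition 1.** A set $J\subseteq\{0,\dots,m\}$ is *compatible at $y$* if some $\xi\in\Xi$ satisfies $f_i(y,\xi)=\sigma_i(y)$ for all $i\in J$.

Singletons are compatible, and so are subsets of compatible sets.

**Definition 2.** A nonempty family of vectors $(v_i)_{i\in J}$ is a *positive circuit* if the solutions $\delta$ of $\sum_i\delta_iv_i=0$ are exactly the multiples of one strictly positive vector. The family is *critical* if it is linearly independent or a positive circuit.

Equivalently, a family is critical if it has no linear relation $\delta$ with $\|\delta\|=1$ and $\min_i\delta_i\le0\le\max_i\delta_i$. To see this, note that two independent relations can be combined to cancel a coordinate. Two facts follow. Every proper subfamily of a critical family is linearly independent. Also, the excluded vectors $\delta$ form a compact set, so **criticality is preserved under small perturbations of the vectors**.

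We consider two conditions at a generic point $y$, each required for all $I\subseteq[m]=\{1,\dots,m\}$.

**(C1)** If $(\nabla\sigma_i(y))_{i\in I}$ is linearly independent, then $I\cup\{0\}$ is compatible at $y$.

**(C2)** If $(\nabla\sigma_i(y))_{i\in I}$ is a positive circuit, then $I$ is compatible at $y$.

**Example 1 (Constraint-wise uncertainty).** If each $f_i$ has its own independent parameter, every set is compatible. Both conditions hold.

**Example 2 (Positive circuits matter).** Take $Y=\mathbb R$, $\Xi=[0,1]$, $f_0=0$, $f_1=\xi-y$ and $f_2=y-\xi$. Then (C1) holds and (C2) fails. Maximizing $x$ subject to $x+f_1\le1$ and $x+f_2\le1$ gives $z_{\rm AR}=1$ and $z_{\rm Rob}=1/2$.

### 2.2 Main theorem

**Theorem 1 (Optimality of static solutions).** *For $Y,\Xi,f_0,\dots,f_m$ as in Section 1.1, the following are equivalent.*

*(a) $z_{\rm AR}=z_{\rm Rob}$ for every regular instance.*

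*(b) Conditions (C1) and (C2) hold at every generic point.*

*(c) Conditions (C1) and (C2) hold on a set of generic points that is dense in $Y$.*

*If these statements fail, there is a strictly feasible instance with one first-stage variable on which a recourse policy with at most $n+1$ values beats every static solution.*

The difficult implication is (c)$\Rightarrow$(a). A static optimum often lies at a kink of several $\sigma_i$, where (c) says nothing. Nearby generic points supply different scenarios, and to average these we need one multiplier vector that works for all of them. The following min-max lemma shows that an extreme multiplier does. Step 2 of its proof adapts the description of subdifferentials by limits of gradients [12, Theorem 25.6], and Step 3 is an exchange argument in the style of Carathéodory's theorem.

**Lemma 1.** *Let $g_0,\dots,g_m:\mathbb R^n\to\mathbb R$ be convex and differentiable at each point of a set $D\subseteq\operatorname{int}Y$ that is dense in $Y$. Let $\varphi_0,\dots,\varphi_m:\mathbb R^n\times\Xi\to\mathbb R$ be continuous, and concave in $\xi$. Suppose that whenever $\bar y\in D$ and $(\nabla g_i(\bar y))_{i\in J}$ is critical, some $\xi\in\Xi$ satisfies*
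$$\varphi_i(y,\xi)\ge g_i(\bar y)+\nabla g_i(\bar y)^T(y-\bar y)\qquad\text{for all }y\in Y,\ i\in J.\tag{2.1}$$
*Then*
$$\inf_{y\in Y}\max_i g_i(y)\ \le\ \sup_{\xi\in\Xi}\ \inf_{y\in Y}\max_i\varphi_i(y,\xi).\tag{2.2}$$

*Proof.* First assume that $Y$ is compact. Let $y^*$ minimize $\max_ig_i$ over $Y$, with value $t^*$.

*Step 1: an extreme multiplier.* Consider the closed convex cone
$$C=\Big\{\mu\in\mathbb R^{m+1}_+ : \sum_i\mu_i(g_i(y)-t^*)\ge0\text{ for all }y\in Y\Big\}.$$
It is nonzero by the minimax theorem [14]. It lies in the orthant, so it has an extreme ray. Let $\mu$ span such a ray, with $\sum_i\mu_i=1$, and let $J$ be its support. Setting $y=y^*$ shows that $g_i(y^*)=t^*$ for $i\in J$. Hence $y^*$ minimizes $g_\mu=\sum_i\mu_ig_i$ over $Y$.

*Step 2: limits of gradients.* Let $\Gamma$ be the set of limits of tuples $(\nabla g_i(y^l))_{i\in J}$ along sequences $y^l\in D$ converging to $y^*$. Finite convex functions are locally Lipschitz, so $\Gamma$ is nonempty and compact. Passing to the limit in the gradient inequality gives
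$$g_i(y)-t^*\ge v_i^T(y-y^*)\qquad\text{for all }v\in\Gamma,\ i\in J,\ y\in Y.\tag{2.3}$$

Fix $y\in Y$, and choose $y^l\in D$ within distance $1/l^2$ of $y^*+(y-y^*)/l$. By convexity,
$$\nabla g_\mu(y^l)^T(y^l-y^*)\ge g_\mu(y^l)-g_\mu(y^*)\ge0.$$
Multiplying by $l$ and passing to a subsequence, we obtain $v\in\Gamma$ with $\sum_{i\in J}\mu_iv_i^T(y-y^*)\ge0$.

This expression is affine in $v$ and in $y$. The minimax theorem on $\operatorname{conv}\Gamma\times Y$ therefore gives $v^1,\dots,v^K\in\Gamma$ and weights $\theta_k>0$ summing to one such that
$$\sum_{k=1}^K\sum_{i\in J}\theta_k\mu_i\,(v_i^k)^T(y-y^*)\ge0\qquad\text{for all }y\in Y.\tag{2.4}$$

*Step 3: each tuple $v^k$ is critical.* Fix $k$ and suppose $\sum_{i\in J}\delta_iv^k_i=0$. In (2.4), replace the coefficients $\theta_k\mu_i$ by $\theta_k\mu_i+\varepsilon\delta_i$, for this $k$ only. The left-hand side is unchanged. For small $|\varepsilon|$, all coefficients remain nonnegative. Applying (2.3) to each term yields
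$$\sum_{i\in J}(\mu_i+\varepsilon\delta_i)(g_i(y)-t^*)\ge0\qquad\text{for all }y\in Y.$$
Thus $\mu+\varepsilon\delta\in C$ for small $\varepsilon$ of both signs. Since $\mu$ spans an extreme ray, $\delta$ is a multiple of $\mu$. Hence $v^k$ is critical.

*Step 4: averaging the scenarios.* Let $y^l\to y^*$ be a sequence in $D$ that defines $v^k$. Criticality survives small perturbations, so $(\nabla g_i(y^l))_{i\in J}$ is critical for large $l$. Take the scenarios given by (2.1) at these points, and let $\xi^k$ be a cluster point. Then
$$\varphi_i(y,\xi^k)\ge t^*+(v_i^k)^T(y-y^*)\qquad\text{for all }y\in Y,\ i\in J.$$
Set $\xi^*=\sum_k\theta_k\xi^k$. By concavity and (2.4), every $y\in Y$ satisfies
$$\max_i\varphi_i(y,\xi^*)\ge\sum_{i\in J}\mu_i\varphi_i(y,\xi^*)\ge\sum_k\sum_{i\in J}\theta_k\mu_i\varphi_i(y,\xi^k)\ge t^*.$$
This proves (2.2) for compact $Y$.

For general $Y$, let $s$ be a real number exceeding the right-hand side of (2.2). Each $\xi$ has a point $y\in Y$ with $\max_i\varphi_i(y,\xi)<s$, and the same point works in a neighborhood of $\xi$. By compactness, finitely many points serve all of $\Xi$. Intersect $Y$ with a closed ball whose interior contains these points and meets $\operatorname{int}Y$. The compact case, applied to this intersection, shows that the left-hand side of (2.2) is less than $s$. ∎

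**Proof of Theorem 1.** The implication (b)$\Rightarrow$(c) holds because generic points are dense.

*(c)$\Rightarrow$(a).* Fix a regular instance and a real number $z<z_{\rm AR}$. There is $x\ge0$ such that, for each $\xi$, some $y\in Y$ makes all of the following functions nonpositive:
$$\varphi_0(y,\xi)=z-c^Tx-d^Ty+f_0(y,\xi),\qquad \varphi_i(y,\xi)=f_i(y,\xi)+(Ax-h)_i\quad(i\in[m]).$$
Let $g_i=\max_\xi\varphi_i$, and let $D$ be the dense set in (c).

Suppose $(\nabla g_i(\bar y))_{i\in J}$ is critical at $\bar y\in D$. If $0\in J$, the gradients indexed by $J\setminus\{0\}$ are independent, so (C1) applies. If $0\notin J$, either (C1) or (C2) applies. In all cases $J$ is compatible at $\bar y$, say through the scenario $\xi$.

For $i\in J$, the convex function $\varphi_i(\cdot,\xi)$ lies below $g_i$ and touches it at $\bar y$. Any of its subgradients at $\bar y$ is then a subgradient of $g_i$, and so equals $\nabla g_i(\bar y)$. This proves (2.1).

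By Lemma 1, for every $\varepsilon>0$ there is $y^\varepsilon\in Y$ with
$$Ax+\sigma(y^\varepsilon)\le h+\varepsilon e,\qquad c^Tx+d^Ty^\varepsilon-\sigma_0(y^\varepsilon)\ge z-\varepsilon.$$
If the sets $\{y\in Y:\sigma(y)\le g\}$ are bounded, take a cluster point as $\varepsilon\to0$. Otherwise there are $x^\circ\ge0$, $y^\circ\in Y$ and $\gamma>0$ with $Ax^\circ+\sigma(y^\circ)\le h-\gamma e$. Mix $(x,y^\varepsilon)$ with this point, giving the latter weight $\varepsilon/(\varepsilon+\gamma)$. The mixture is feasible for (1.2), and its value is at least $z-o(1)$. In both cases $z_{\rm Rob}\ge z$.

*(a)$\Rightarrow$(b).* Let $y$ be generic, and let $J$ be incompatible at $y$. By compactness there is $\eta>0$ such that the sets
$$\Xi_j=\{\xi: f_j(y,\xi)\le\sigma_j(y)-\eta\},\qquad j\in J,$$
cover $\Xi$. By uniform continuity, all $y'$ sufficiently close to $y$ lie in $Y$ and satisfy
$$f_j(y',\xi)\le\sigma_j(y)-\eta/2\qquad\text{for all }j\in J,\ \xi\in\Xi_j.\tag{2.5}$$

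Suppose (C1) fails for $I$, and take $J=I\cup\{0\}$. Choose $A=0$, $c=0$ and
$$d=\nabla\sigma_0(y)+\sum_{i\in I}\nabla\sigma_i(y),\qquad h_i=\begin{cases}\sigma_i(y),&i\in I,\\ \sigma_i(y)+1,&i\notin I.\end{cases}$$
Summing the gradient inequalities over $J$ shows that $y$ is a static optimum. The instance is strictly feasible, because independence provides a direction along which all $\sigma_i$ with $i\in I$ decrease.

For $j\in I$, choose $w^j$ with $\nabla\sigma_j(y)^Tw^j=|I|$ and $\nabla\sigma_i(y)^Tw^j=-1$ for $i\in I\setminus\{j\}$. For small $t>0$, use $y$ on $\Xi_0$ and $y+tw^j$ on $\Xi_j$, resolving overlaps arbitrarily.

On $\Xi_0$ the value is at least $z_{\rm Rob}+\eta$. On $\Xi_j$ with $j\in I$, constraint $j$ holds by (2.5). The other constraints in $I$ hold by the choice of $w^j$, and those outside $I$ hold by continuity. Since $(d-\nabla\sigma_0(y))^Tw^j=1$, the value there is at least $z_{\rm Rob}+t+o(t)$. Thus $z_{\rm AR}>z_{\rm Rob}$.

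Now suppose (C2) fails for $I$, and take $J=I$. Write $\sum_{i\in I}\mu_i\nabla\sigma_i(y)=0$, with $\mu>0$ summing to one. Use one first-stage variable, whose column $A$ is the indicator vector of $I$. Set $c=1$, $d=\nabla\sigma_0(y)$ and $h=\sigma(y)+e$. The point $(0,y)$ is strictly feasible.

Since $y$ minimizes $\sum_{i\in I}\mu_i\sigma_i$, every static solution has $x\le1$. Moreover, $y$ maximizes $y'\mapsto d^Ty'-\sigma_0(y')$. Hence $(1,y)$ is a static optimum.

For $j\in I$, the family indexed by $I\setminus\{j\}$ is independent. Choose $w^j$ with $\nabla\sigma_i(y)^Tw^j=-1$ for all $i\in I\setminus\{j\}$. Take $x=1+t/2$ and use $y+tw^j$ on $\Xi_j$. For small $t>0$ this policy is feasible, by the same three checks as before. Its value is at least $z_{\rm Rob}+t/2+o(t)$.

Both policies take at most $n+1$ values. ∎

### 2.3 The packing model

In the packing model, $\sigma_i$ is the support function of the projection $\mathcal U_i$ of $\mathcal U$ on row $i$. A point $y>0$ is generic exactly when each $\mathcal U_i$ has a unique maximizer $\beta_i(y)$ of $b^Ty$, and then $\nabla\sigma_i(y)=\beta_i(y)$ [12, Theorem 25.1]. We call $\beta_i(y)$ the *worst-case row*. A set $I$ is compatible at $y$ exactly when some $B\in\mathcal U$ has $b_i=\beta_i(y)$ for all $i\in I$. We say that $I$ is *independent at $y$* if these rows are linearly independent.

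**Corollary 1.** *In the packing model, fix any $h^0>0$. The following are equivalent.*

*(a) $z_{\rm AR}=z_{\rm Rob}$ for all $A$ and all $c,d,h\ge0$.*

*(b) At every generic $y>0$, every independent set of rows is compatible.*

*(c) $z_{\rm AR}=z_{\rm Rob}$ for $h=h^0$, all $A\in\mathbb R_+^{m\times1}$ and all $c,d\ge0$.*

*Proof.* A positive circuit of nonnegative vectors is a single zero vector, so (C2) always holds. Theorem 1 therefore gives (b)$\Rightarrow$(a), and (a)$\Rightarrow$(c) is immediate.

Suppose (b) fails for $y$ and $I$. By homogeneity, we may assume $\sigma(y)<h^0$. Let $A_i=h^0_i-\sigma_i(y)$ for $i\in I$ and $A_i=0$ otherwise. Set $c=\sum_{i\in I}A_i$ and $d=\sum_{i\in I}\beta_i(y)$. Summing the constraints in $I$ gives $z_{\rm Rob}\le\sum_{i\in I}h_i^0$, with equality at $(1,y)$. With $x=1$, the policy constructed above for a failure of (C1) does strictly better. ∎

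When (a) holds, we call $\mathcal U$ *static-optimal*. For the sets considered in [4], their Theorem 1 shows that this is equivalent to convexity of $T(\mathcal U,h)$ for all $h>0$.

**Example 3 (Symmetric projections).** If all $\mathcal U_i$ coincide, an independent set has at most one row. So $\mathcal U$ is static-optimal, which recovers the example in [4, Lemma 2].

**Example 4 (A budget on the rows).** Fix $\beta_1,\dots,\beta_m\ge0$ and an integer $k\ge1$, and let
$$\mathcal U=\{B : b_i=s_i\beta_i\ \text{for all }i,\ \ 0\le s\le e,\ \ e^Ts\le k\}.$$
The worst-case rows are the $\beta_i$, and an independent set is compatible exactly when it has at most $k$ rows. Thus $\mathcal U$ is static-optimal if and only if $k\ge\operatorname{rank}(\beta_1,\dots,\beta_m)$, however large $m$ is.

**Joint uncertainty.** Let $(B,\tilde h,\tilde d)$ range over any compact convex set with $B\ge0$ and no identically zero column. Take $f_i=b_i^Ty-\tilde h_i$ and $f_0=-\tilde d^Ty$. All instances are regular and (C2) is automatic. So (C1) is sufficient for optimality of static solutions, and it is necessary when the certain offsets $h$ and $d$ may vary freely. This contains the optimality statements of [4, Theorems 5 and 6] and removes their product assumptions.

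## 3 Recognizing static-optimal sets

This section concerns the packing model. We first record what happens when two worst-case rows are always dependent.

**Lemma 2.** *Suppose rows $i$ and $j$ do not vanish identically on $\mathcal U$, and $\beta_i(y),\beta_j(y)$ are linearly dependent for almost every $y>0$. Then $\sigma_j=\alpha\sigma_i$ on $\mathbb R^n_+$ for a constant $\alpha>0$.*

*Proof.* Both functions are positive on the open orthant. If $\beta_j(y)=\alpha(y)\beta_i(y)$, taking the inner product with $y$ gives $\alpha(y)=\sigma_j(y)/\sigma_i(y)$. Hence the locally Lipschitz function $\sigma_j/\sigma_i$ has zero gradient almost everywhere, and is constant. ∎

For smooth sets, this yields a converse to Example 3, up to scaling the rows and taking down-hulls.

**Corollary 2.** *Let $\mathcal U$ be full-dimensional, with a unique supporting hyperplane at each boundary point. Then $\mathcal U$ is static-optimal if and only if $\sigma_1,\dots,\sigma_m$ are positive multiples of one another on $\mathbb R^n_+$.*

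*Proof.* A matrix that is worst for rows $i\ne j$ at $y>0$ would have two supporting hyperplanes, with normals $e_iy^T$ and $e_jy^T$. So no pair is compatible. By Corollary 1, $\mathcal U$ is static-optimal exactly when no pair is independent at a generic point. Now apply Lemma 2, whose converse is immediate. ∎

Next, consider an ellipsoid of any dimension,
$$\mathcal U=\{B : b_i=\bar b_i+P_i^T\xi\ \text{for all }i,\ \ \|\xi\|_2\le1\}\subseteq\mathbb R_+^{m\times n}.\tag{3.1}$$
Call row $i$ *uncertain* if $P_i\ne0$.

**Theorem 2 (Ellipsoids).** *Suppose some $P_i$ has rank at least two. Then (3.1) is static-optimal if and only if at least one of the following holds.*

*(i) The nonzero matrices $P_i$ are positive multiples of one another.*

*(ii) There are $\bar b$, $Q$ and $\alpha_i>0$ with $\bar b_i=\alpha_i\bar b$ and $P_i^TP_i=\alpha_i^2Q$ for every uncertain row $i$.*

*For rational data of any ranks, one can decide in polynomial time whether (3.1) is static-optimal.*

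The proof is in Appendix A. For polytopes, Corollary 1 supplies a short certificate of failure, but an efficient test is unlikely.

**Theorem 3 (Polytopes).** *Deciding whether a rational polytope $\mathcal U\subseteq\mathbb R_+^{m\times n}$, given by linear inequalities, is static-optimal is coNP-complete. Hardness holds even for a constraint-wise set intersected with one budget constraint.*

The proof is in Appendix B.

## 4 Approximation bounds

Lemma 1 also applies when independent worst-case rows occur together only approximately. In the packing model, define
$$\lambda(\mathcal U)=\sup_{y,\,I}\ \min\{t\ge0 : \text{some }B\in\mathcal U\text{ has }t\,b_i\ge\beta_i(y)\text{ for all }i\in I\}.$$
Here $y>0$ ranges over generic points, and $I$ over nonempty sets that are independent at $y$. Let $r\le\min(m,n)$ be the largest size of such a set.

**Theorem 4.** *Every instance of the packing model satisfies $z_{\rm AR}\le\lambda(\mathcal U)\,z_{\rm Rob}$. Moreover:*

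*1. $\lambda(\mathcal U)\ge1$, with equality if and only if $\mathcal U$ is static-optimal.*

*2. Let $k\in\{1,\dots,r\}$. If all independent sets of at most $k$ rows are compatible at every generic point, then $\lambda(\mathcal U)\le r/k$. In particular, $\lambda(\mathcal U)\le r$ always.*

*3. For all integers $1\le k\le r$, some instance satisfying the hypothesis of part 2 has $z_{\rm AR}/z_{\rm Rob}=r/k$.*

*Proof.* If $tb_i\ge\beta_i(y)\neq0$, then $t\sigma_i(y)\ge tb_i^Ty\ge\sigma_i(y)>0$. So $t\ge1$, and $t=1$ forces $b_i=\beta_i(y)$. Part 1 now follows from Corollary 1.

For part 2, let $I$ be independent with $|I|>k$. For each $k$-subset of $I$, choose a matrix of $\mathcal U$ containing its worst-case rows. By nonnegativity, the average of these matrices has $b_i\ge(k/|I|)\beta_i(y)$ for all $i\in I$.

For the main inequality, write $\lambda=\lambda(\mathcal U)$. Fix $x\ge0$ with $\hat h=h-Ax\ge0$; any other $x$ leaves no feasible recourse. Let $\zeta$ be a real number below the worst-case adjustable recourse value at $x$. Apply Lemma 1 to
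$$g_0=\varphi_0=\zeta/\lambda-d^Ty,\qquad g_i=\sigma_i(y)-\hat h_i,\qquad\varphi_i=\lambda b_i^Ty-\hat h_i\quad(i\in[m]).$$
The tangent of $\sigma_i$ at a generic $\bar y$ is $y\mapsto\beta_i(\bar y)^Ty$. For a critical $J$, the set $J\setminus\{0\}$ is independent or indexes a single zero row. Hence (2.1) follows from the definition of $\lambda$ and nonnegativity.

For each $B$, a feasible recourse decision of value at least $\zeta$, divided by $\lambda$, makes every $\varphi_i$ nonpositive. Lemma 1 and boundedness of the static recourse regions give $y\ge0$ with $\sigma(y)\le\hat h$ and $d^Ty\ge\zeta/\lambda$. Since $c^Tx\ge0$ and $\lambda\ge1$, we obtain $z_{\rm Rob}\ge(c^Tx+\zeta)/\lambda$. Taking suprema over $\zeta$ and $x$ proves the inequality.

For part 3, use Example 4 with $m=n=r$ and $\beta_i=e_i$. Take $A=0$, $c=0$ and $d=h=e$. Then $z_{\rm Rob}=r$, while
$$z_{\rm AR}=\min\Big\{\sum_i1/s_i : 0<s\le e,\ e^Ts\le k\Big\}=r^2/k.\qquad∎$$

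### 4.1 Comparison with earlier bounds

By [4, Lemmas 3 and 4 and Theorem 3], $\rho(\mathcal U)$ is the supremum of $z_{\rm AR}/z_{\rm Rob}$ over all instances. Theorem 4 therefore gives no smaller factor than $\rho(\mathcal U)$. It gives an explicit upper estimate of $\rho(\mathcal U)$ that equals one whenever $\rho(\mathcal U)$ does.

Bertsimas et al. [5] bound the gap by comparing $\mathcal U$ with scaled constraint-wise sets. The factor by which $\mathcal U_1\times\dots\times\mathcal U_m$ must be shrunk to fit into the down-hull of $\mathcal U$ is never smaller than $\lambda(\mathcal U)$. For the simplex $\{B\ge0:\sum_{i,j}B_{ij}\le1\}$, that factor is $m$, while $\lambda(\mathcal U)=1$.

## 5 Multi-stage model

Suppose $x$ is followed by stages $t=1,\dots,K$. In stage $t$, a matrix $B^t\in\mathcal U^t$ is revealed and then $y^t\ge0$ is chosen. Each $\mathcal U^t$ satisfies the assumptions of the packing model, and the joint uncertainty set is $\mathcal U^1\times\dots\times\mathcal U^K$. We maximize the worst-case value of $c^Tx+\sum_t(d^t)^Ty^t$ subject to $Ax+\sum_tB^ty^t\le h$. Let $\sigma_i^t$ and $\beta_i^t$ refer to $\mathcal U^t$.

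**Theorem 5.** *Static solutions are optimal for all $A$ and all $c,d^1,\dots,d^K,h\ge0$ if and only if the following holds for every $t$ and all generic $y^t,\dots,y^K$: whenever the concatenated vectors*
$$\big(\beta^t_i(y^t),\dots,\beta_i^K(y^K)\big),\qquad i\in I,$$
*are linearly independent, $I$ is compatible for $\mathcal U^t$ at $y^t$.*

*Proof.* Consider the two-stage system with recourse $(y^t,\dots,y^K)\ge0$, scenario $B^t$, cost $f_0=0$ and constraint functions
$$f_i=(b_i^t)^Ty^t+\sum_{s>t}\sigma_i^s(y^s).\tag{5.1}$$
These functions are convex in the recourse decision and affine in $B^t$, and every instance is regular. The worst-case gradients are the concatenated vectors. They are nonnegative, so (C2) is automatic, and the stated condition for stage $t$ is exactly (C1).

Let $V_t(g)$ and $R_t(g)$ be the adjustable and static values of stages $t,\dots,K$ with residual capacity $g\ge0$. Both vanish for $t=K+1$. If $V_{t+1}=R_{t+1}$, then $V_t(g)$ is the adjustable value of (5.1) with $A=0$, $c=0$ and right-hand side $g$. The static value of that instance is $R_t(g)$. Theorem 1 gives $V_t=R_t$, and sufficiency follows by backward induction.

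Conversely, suppose the condition fails for $t$, $I$ and $y^t,\dots,y^K$. Choose any generic $y^s$ for $s<t$. Set $A=0$, $c=0$ and $d^s=\sum_{i\in I}\beta^s_i(y^s)$ for all $s$. Let $h_i=\sum_s\sigma_i^s(y^s)$ for $i\in I$, and let $h_i$ be this sum plus one for $i\notin I$. Summing the constraints in $I$ shows that $(y^1,\dots,y^K)$ is a static optimum.

Now play $y^s$ in the stages $s<t$. The residual capacity is at least $h-\sum_{s<t}\sigma^s(y^s)$. This is the right-hand side constructed in the proof of Theorem 1 for the failure of (C1) in (5.1). The improving policy from that proof depends only on $B^t$ and is feasible for all later matrices. It therefore beats the static optimum. ∎

## 6 Conclusion

For regular convex–concave problems, static solutions are optimal on all instances exactly when the constraint sets singled out by (C1) and (C2) have common worst cases. This extends the main theorem of [4] beyond linear packing. Within the packing model, it makes their condition testable in polynomial time for ellipsoids and shows that it is coNP-complete for polytopes.

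Our criterion concerns all instances over a given uncertainty model, so a particular instance can have no gap even when the criterion fails. We leave open a local formula for the exact value of $\rho(\mathcal U)$, and a multi-stage criterion for uncertainty that is coupled across stages.

## A Proof of Theorem 2

Here $\sigma_i(y)=\bar b_i^Ty+\|P_iy\|$. At a generic $y$, an uncertain row has the unique worst-case parameter $\xi_i(y)=P_iy/\|P_iy\|$. Every parameter is worst for a certain row. By Corollary 1, $\mathcal U$ is static-optimal exactly when every pair $i,j$ of uncertain rows satisfies, at every generic $y$,
$$\xi_i(y)=\xi_j(y)\quad\text{or}\quad\beta_i(y),\beta_j(y)\text{ are linearly dependent}.\tag{A.1}$$
Condition (i) gives the first alternative, and condition (ii) gives the second.

Conversely, assume (A.1). Let $\operatorname{rank}P_i\ge2$, and let $j$ be another uncertain row.

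*Case 1: $\xi_i=\xi_j$ on a set of positive measure.* The $2\times2$ minors of $[P_iy,\ P_jy]$ are polynomials that vanish on this set, so they vanish identically. Thus $P_jy=\alpha(y)P_iy$ whenever $P_iy\ne0$. If $P_iy$ and $P_iy'$ are independent, linearity gives $\alpha(y)=\alpha(y+y')=\alpha(y')$. Since the rank is at least two, any two nonzero images are independent or are both independent of a third. Hence $\alpha$ is constant and $P_j=\alpha P_i$. The case assumption gives $\alpha>0$.

*Case 2: $\xi_i\ne\xi_j$ almost everywhere.* By (A.1) and Lemma 2, $\sigma_j=\alpha\sigma_i$ on the orthant for some $\alpha>0$. With $\ell(y)=(\bar b_j-\alpha\bar b_i)^Ty$, this reads $\|P_jy\|=\alpha\|P_iy\|-\ell(y)$. Squaring twice gives the polynomial identity
$$4\alpha^2\ell(y)^2\|P_iy\|^2=\big(\alpha^2\|P_iy\|^2+\ell(y)^2-\|P_jy\|^2\big)^2.$$
If $\ell\neq0$, unique factorization makes $\|P_iy\|^2$ the square of a linear form, contradicting $\operatorname{rank}P_i\ge2$. Hence $\bar b_j=\alpha\bar b_i$ and $P_j^TP_j=\alpha^2P_i^TP_i$.

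In both cases $\operatorname{rank}P_j\ge2$, so the argument applies to every pair of uncertain rows. The two cases define two equivalence relations, and every pair satisfies at least one of them. If the first relation has more than one class, the second relates all rows from different classes. By transitivity, it then relates all rows. Thus (i) or (ii) holds. Both can be checked by rational linear algebra.

It remains to give a test when every nonzero $P_i$ has rank one, say $P_i=u_iv_i^T$ with rational factors. With $s_i=\operatorname{sign}(v_i^Ty)$, we have
$$\xi_i(y)=s_iu_i/\|u_i\|,\qquad\beta_i(y)=\bar b_i+s_i\|u_i\|v_i.$$
Each pair of rows has four sign patterns $(s_i,s_j)\in\{\pm1\}^2$. A linear program decides whether a pattern occurs for some $y>0$. If it does, it occurs on an open set, and hence at a generic point. Checking (A.1) for that pattern requires only arithmetic with two square roots of rationals. The whole test takes polynomial time. ∎

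## B Proof of Theorem 3

*Membership in coNP.* Suppose Corollary 1(b) fails for $y$ and $I$. Each $\beta_i(y)$ is a vertex of $\mathcal U_i$. Every vertex of $\mathcal U_i$ is a row of a vertex of $\mathcal U$, so it has polynomial encoding size. Consider the system
$$y'\ge e,\qquad(\beta_i(y)-v)^Ty'\ge1\quad\text{for all }i\in[m]\text{ and all vertices }v\ne\beta_i(y)\text{ of }\mathcal U_i.$$
A positive multiple of $y$ satisfies it. Each inequality has polynomial size, so the system has a rational solution $y'$ of polynomial size [13, Chapter 10]. This point is generic and has the same worst-case rows as $y$.

The pair $(y',I)$ is therefore a certificate of failure. Linear programming computes the worst-case rows and verifies their uniqueness. Gaussian elimination verifies independence. One more linear program verifies that no $B\in\mathcal U$ contains all the rows indexed by $I$.

*Hardness.* Take a directed graph $(V,E)$ without loops or isolated vertices, and an integer $k\ge1$. Deciding whether some linear order of $V$ has more than $k$ forward arcs is NP-complete, since this is the feedback arc set problem [9].

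Index the rows by $E$ and the columns by $V\cup E$. Row $a=(u,v)$ may be nonzero only in columns $u$, $v$ and $a$. Let $\mathcal U$ consist of the nonnegative matrices with this pattern that satisfy
$$B_{au}+B_{av}\le1\ \text{ and }\ B_{aa}\le1\quad\text{for each }a=(u,v),\qquad\qquad\sum_{a=(u,v)\in E}B_{au}\le k.$$
Because $k\ge1$, the budget does not restrict any single row. Hence $\sigma_a(y)=\max(y_u,y_v)+y_a$ for $y\ge0$.

At a generic $y$, the worst-case row of $a$ is $e_a+e_u$ if $y_u>y_v$, and $e_a+e_v$ otherwise. The private columns $a$ make all worst-case rows linearly independent. They occur together in a matrix of $\mathcal U$ exactly when at most $k$ arcs $(u,v)$ have $y_u>y_v$.

The arc sets $\{(u,v):y_u>y_v\}$ that arise at generic points are exactly the sets of forward arcs of linear orders. By Corollary 1, $\mathcal U$ is static-optimal if and only if no linear order has more than $k$ forward arcs. ∎
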